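# On the Limits of Gradient Mixing in Decentralized Federated Learning Over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchanging gradients instead of parameters has been proposed as a defense against channel noise in decentralized federated learning. The supporting bound on stationarity plus consensus error has a noise term of order $T^{-1/2}$ on every topology, but it assumes that the consensus error is under control. This paper determines what gradient mixing can achieve without that assumption. We allow arbitrary local updates and any adaptive linear mixing of bounded gain, including multi-round gossip and Chebyshev acceleration. The rate $T^{-1/2}$ is attainable if and only if one client is adjacent to all the others. On every other connected graph, the optimal dimension-free rate is $T^{-1/3}$, even for convex losses and exact gradients. For gain at least two, we determine the optimal error up to absolute constants in terms of an electrical resistance of the graph. It has order $(n/T)^{1/3}$ on a ring of $n$ clients and $((\log n)/T)^{1/3}$ on a torus.

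## I. Introduction

In Decentralized Federated Learning (DFL), clients train a common model by communicating with their neighbors. Their average model should become stationary, and their individual models should agree. Channel noise works against both goals, and its effect depends on what is transmitted.

Chellapandi, Upadhyay, Hashemi and Żak [1] compare two algorithms that mix parameters with a third, FedNDL3, that mixes gradients. Their bounds for the first two grow with the horizon $T$. For FedNDL3, they bound stationarity plus consensus error by

$$
O\Big(\frac{\sigma^2}{n\sqrt T}+\frac1T\sum_{t=1}^T\frac{\gamma_t}{\rho_t}+\frac{D^2}{\sqrt T}\Big). \tag{1}
$$

Here $\sigma^2$ and $D^2$ are the sampling and channel variances. The sequences $\gamma_t,\rho_t$ come from an assumed recursion for the consensus error [1, Assumption 6]. The authors suggest enforcing it through multi-round gossip or Chebyshev acceleration. They leave the study of these remedies, and lower bounds, for future work. We address both questions.

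### A. Related work

Noisy parameter mixing can be stabilized by damping [3] or by updates that preserve the average [5]. For non-convex losses, DIMIX [4] attains $O(T^{-1/3+\epsilon})$ by damping. FedNMUT [2] reports $O(T^{-1/2})$ using messages that contain amplified parameter differences. These are upper bounds for particular methods. Lower bounds are known for exact links [6] and for bandwidth constraints [7]. We know of none for noisy gradient mixing.

The closest lower bound concerns reproducibility. Ahn et al. [8] show that, in smooth convex optimization with noisy gradients, the optimal squared deviation between two independent runs of accuracy $\epsilon$ has order $D^2/(T\epsilon^2)$. Their bound holds for linear-span methods and, for small $\epsilon$, information-theoretically. It is attained by slowing SGD down. The same conflict between progress and drift drives our result. Their runs do not communicate, however. Our clients interact in every round, share randomness, and see part of each other's noise, which on some graphs removes the drift entirely.

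Effective resistance is known to govern linear estimation from relative measurements [9] and the coherence of noisy linear consensus [10]. Our upper bound uses the estimator of [9], and its amplification of pure noise is in the spirit of [12]. Reducing general algorithms to linear-span algorithms through high-dimensional randomness is standard in oracle complexity [11]. Here the reduction must also stop clients from using their gradients as codewords.

### B. Contribution

We prove a lower bound for all gradient-mixing algorithms of bounded gain, with no restriction on how clients compute their models. We then give an algorithm that matches it in the horizon, the graph, the channel noise, the smoothness, the initial gap and the gain.

The result changes the comparison in [1]. On a ring or torus with $n\ge4$, neither proposed remedy achieves $O(T^{-1/2})$, whereas a damped exchange of parameters does.

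## II. Problem Statement

Let $G$ be a connected graph on $n\ge2$ clients, and let $N[i]$ consist of $i$ and its neighbors. A *hub* is a client adjacent to all the others. The objective is $f=\frac1n\sum_i f_i$ on $\mathbb R^d$. Client $i$ holds the model $x_i^t$ in communication round $t$, and a bar denotes an average over clients. We use the criterion of [1]:

$$
\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\big[\|\nabla f(\bar x^t)\|^2+L^2\,\mathrm{CE}_t\big],
\qquad
\mathrm{CE}_t=\frac1n\sum_i\|x_i^t-\bar x^t\|^2 .
$$

As in [1], each broadcast of client $j$ is corrupted by one noise vector. The corrupted message is available throughout $N[j]$, including at $j$.

### A. Gradient-mixing algorithms

**Definition 1 (Gradient mixing with gain $\kappa\ge1$).** In round $t$, client $i$ chooses $x_i^t$ as any measurable function of a shared random seed, its earlier gradients and the messages it has heard. It obtains a stochastic gradient $g_i^t$ at $x_i^t$. Its broadcast is received as

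$$
y_i^t=\sum_{s\le t}a_{is}^t\,g_i^s+\sum_{s<t}\sum_{l\in N[i]}b_{ils}^t\,y_l^s+\delta_i^t. \tag{2}
$$

The scalar weights may depend on everything the client knows before broadcasting, subject to two conditions.

* **(G1)** The absolute values of the weights $a,b$ in (2) sum to at most $\kappa$.
* **(G2)** When (2) is unrolled into a combination of gradients and noise vectors, the absolute weights of the gradients sum to at most $\kappa$.

Some bound on the gain is needed, since unlimited amplification makes the noise negligible. For $\kappa=1$, (G1) implies (G2).

With a mixing matrix $W=[w_{ij}]$, FedNDL3 sends $y_i^t=g_i^t+\delta_i^t$ and sets $x_i^{t+1}=x_i^t-\eta_t\sum_jw_{ij}y_j^t$. It has gain one, as does its multi-round version.

Normalized Chebyshev gossip transmits $\mu^{k+1}=\alpha_kWy^k+(1-\alpha_k)\mu^{k-1}$, where $1\le\alpha_k\le\alpha_*<2$ and $\alpha_*$ depends only on $W$. The sum in (G1) is at most $2/(2-\alpha_*)$. The sum in (G2) is at most $\sqrt n$, because the mixing polynomials have operator norm at most one. Its gain is therefore independent of $T$.

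### B. Neighborhood resistance

A *weighting* assigns a number $\omega_{jl}>0$ to each ordered pair of neighbors, with $\sum_l\omega_{jl}\le1$ for every $j$. Put $Q_\omega(\phi)=\sum_{j,l}\omega_{jl}(\phi_j-\phi_l)^2$. For $p\in\mathbb R^n$ with zero sum, define

$$
R_\omega(p)=\sup_{\phi\text{ nonconstant}}\frac{\langle p,\phi\rangle^2}{Q_\omega(\phi)}
=\min\Big\{\sum_{j,l}\frac{I_{jl}^2}{\omega_{jl}}:\ \sum_{j,l}I_{jl}(e_j-e_l)=p\Big\}. \tag{3}
$$

The equality is the duality between potentials and electrical flows [13]. The function $R_\omega$ is a positive definite quadratic form on zero-sum vectors.

**Definition 2 (Neighborhood resistance).** Let

$$
\Gamma=\Gamma(G)=\inf_{\omega,P}\ \frac1n\sum_iR_\omega(P_i-\bar P),
$$

where each $P_i\in\mathbb R^n$ is supported on $N[i]$ and has entries summing to one.

The weighting describes how clients divide their transmission time. The vector $P_i$ describes how client $i$ combines what it hears.

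### C. Algorithm: flow-corrected gradient mixing

Suppose $\Gamma>0$ and $\kappa\ge2$. Fix $\omega,P$ of value at most $2\Gamma$, and let $I^i$ be the optimal flow in (3) for $P_i-\bar P$. Fix a rooted spanning tree and an integer $\tau\ge\max\{2n^3,\,8n/\min\omega_{jl}\}$. All models start at zero. Each iteration uses one gradient $g_i$ per client and has four steps.

1. **Aggregate.** From the leaves upward, each client broadcasts the average of its gradient and its children's messages, weighting each child by the size of its subtree.
2. **Distribute.** The root rebroadcasts its message multiplied by $\kappa$. Every other client rebroadcasts its parent's new message. Call the noisy broadcast of client $j$ in this step $Z_j$.
3. **Measure.** Clients work in parallel, each treating its neighbors in turn. For neighbor $l$, client $j$ sets $p=\lceil\log_2(\omega_{jl}\tau)\rceil$ and broadcasts $\frac\kappa2(Z_j-Z_l)$ for $2^p$ rounds. It then broadcasts twice the average of those noisy messages for $2^{p-1}$ rounds. It continues doubling the average and halving the repetitions until one message remains. These final messages are relayed along the tree to everyone. Client $i$ multiplies its copy by $2^{1-p}/\kappa$ to obtain $M^i_{jl}$.
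4. **Update.** Client $i$ sets $x_i\leftarrow x_i-\eta\hat g_i$, where
$$
\hat g_i=\frac1\kappa\Big(\sum_lP_{il}Z_l-\sum_{j,l}I^i_{jl}M^i_{jl}\Big).
$$

### D. Assumptions

Fix $L,\Delta,B,D>0$ and $\sigma\ge0$. An instance is *admissible* if it satisfies the following conditions, which are those of [1] without the assumed consensus recursion.

**Assumption 1 (Smoothness and initial gap).** The sample losses, and hence the $f_i$, are $L$-smooth. Also $f(0)-\inf f\le\Delta$.

**Assumption 2 (Sampling).** Given the past, stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3 (Dissimilarity).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le B^2$.

**Assumption 4 (Channel noise).** The $\delta_i^t$ are independent of each other, the samples and the seed. They have mean zero and satisfy $\mathbb E\|\delta_i^t\|^2\le D^2$.

## III. Convergence Analysis

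Define $\varepsilon_T\ge0$ by

$$
\varepsilon_T^2=\Big(\frac{\Gamma(G)\,L^2\Delta^2D^2}{\kappa^4\,T}\Big)^{1/3}.
$$

**Theorem 1 (Optimal error of gradient mixing).** *Suppose $G$ has no hub. Then $\Gamma>0$, and the following bounds hold.*

* ***Lower bound.** Let $\kappa\ge1$ and suppose that*
$$
\frac{n^3D^2}{\kappa^4T}\le\varepsilon_T^2\le\min\Big\{\frac{L\Delta}{16},\frac{B^2}4\Big\}, \tag{4}
$$
*which holds for all large $T$. There is a dimension in which every algorithm of gain $\kappa$ has an admissible instance with*
$$\mathcal E_T\ge2^{-13}\varepsilon_T^2 .$$
*The instance has convex losses, exact gradients and Gaussian channel noise.*

* ***Upper bound.** Let $\kappa\ge2$. For $T\ge T_0(G,L,\Delta,\sigma,D,\kappa)$, the algorithm of Section II-C with a suitable step size has gain $\kappa$ and satisfies*
$$\mathcal E_T\le350\,\varepsilon_T^2$$
*on every admissible instance in every dimension. Gain one suffices for $O(T^{-1/3})$, with a possibly larger dependence on $G$.*

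The next proposition is elementary. It shows that both the missing hub and the restriction to gradients are needed for the slower rate.

**Proposition 1.** *If $G$ has a hub, an algorithm of gain one achieves $\mathcal E_T=O(T^{-1/2})$. If clients may also broadcast their models over the noisy channel, this rate is achievable on every connected graph.*

### A. Proof sketch

The complete proofs are in the appendices. The hard losses are long ramps of slope about $\varepsilon$. To reduce the gradient, the clients must travel a distance of order $\Delta/\varepsilon$ in a random direction. Their messages carry that direction with amplitude of order $\varepsilon$. After $T$ rounds, their estimates of it differ by about $\Gamma D^2/(T\varepsilon^2)$ in mean square. The error is therefore at least of order

$$
\min\Big\{\varepsilon^2,\ L^2\cdot\frac{\Delta^2}{\varepsilon^2}\cdot\frac{\Gamma D^2}{T\varepsilon^2}\Big\},
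$$

and balancing the terms gives $\varepsilon_T$.

This reasoning presumes linear estimates. On a plain ramp, clients could instead agree on a very distant random point, where the gradient often vanishes. A radial penalty rules this out, but its gradients point in every direction and could serve as codewords.

We handle both strategies by hiding the radius at which the penalty begins. The algorithm then visits only points inside that radius or very far outside it. Far outside, clients near consensus have almost identical radial gradients. A change of measure shows that these convey too little to help inside.

## IV. Examples

Let $\bar R$ be the effective resistance between two independent uniformly chosen clients, in expectation, when every edge is a unit resistor.

**Proposition 2.** *If $G$ has a hub, then $\Gamma=0$. Otherwise $\Gamma\ge n^{-4}$. If the maximum degree is $k$, then*
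$$
\bar R/4-1\le\Gamma\le k\bar R/4 .
$$

On the ring, $\bar R=(n^2-1)/(6n)$. On the square two-dimensional torus, $\bar R=\Theta(\log n)$ [10]. For the three topologies tested in [1], with fixed $L,\Delta,D$, fixed $\kappa\ge2$ and large $T$, we obtain the following.

| Topology | $\Gamma(G)$ | Optimal error of gradient mixing |
|---|---|---|
| Fully connected | $0$ | $O(T^{-1/2})$ |
| Torus | $\Theta(\log n)$ | $\Theta\big(((\log n)/T)^{1/3}\big)$ |
| Ring, $n\ge4$ | $\Theta(n)$ | $\Theta\big((n/T)^{1/3}\big)$ |

### A. Discussion

Without a hub, any valid bound of the form (1) for gradient mixing must have a middle term of order at least $T^{-1/3}$ in the worst case. That term dominates the other two and depends on both the noise and the topology.

Extra gossip helps only at a polynomial cost. Suppose a method of fixed gain takes $H$ iterations with $m$ communication rounds each. By Theorem 1, error $O(H^{-1/2})$ requires $m=\Omega(\sqrt H)$. A logarithmic number of gossip or Chebyshev steps per iteration is thus insufficient.

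The theorem does not conflict with [2]. Expressed through received messages, the parameter differences sent there have weights whose absolute sum grows with time, so (G1) fails.

## V. Conclusion and Future Work

Gradient mixing of bounded gain attains the rate $T^{-1/2}$ exactly when some client can act as a server. Otherwise its optimal rate is $T^{-1/3}$, with a coefficient determined by the neighborhood resistance.

Our lower bound concerns dimension-free guarantees, such as those in [1], and its proof uses a very large dimension. The optimal rate in moderate dimension remains open. So do the sharp graph dependence for $\kappa<2$ and the corresponding result for independent noise on each link.

## Appendix A. Proof for the Lower Bound

Proposition 2, proved in Appendix C, gives $\Gamma>0$. Write

$$
\varepsilon=\varepsilon_T,\qquad K=\frac{\Delta}{2\varepsilon},\qquad M=\frac{\kappa^4\varepsilon^2T}{D^2}.
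$$

By (4), $M\ge n^3$.

### 1. The instances

Let $N=1+n+nT$, and let $\Xi$ be a $d\times N$ matrix of independent $\mathcal N(0,1/d)$ entries. Name its columns $\xi_0$, $\xi_j$ and $\xi_{jt}$, for $j\le n$ and $t\le T$. The corresponding basis vectors of $\mathbb R^N$ are $e_0,e_j,e_{jt}$. Set

$$
u_j=\xi_0+\xi_j,\qquad\delta_j^t=D\,\xi_{jt}.
$$

Write $[z]=\min\{1,\max\{0,z\}\}$. Given a radius $r\ge\max\{2,6\varepsilon/L\}$, define $h,\psi$ by $h(0)=\psi(0)=0$ and

$$
h'(z)=-[2-z/K],\qquad\psi'(z)=[z/r-1].
$$

Client $j$ receives exact gradients of the convex loss

$$
f_j(x)=\varepsilon\,h(\langle u_j,x\rangle)+3\varepsilon\,\psi(\|x\|). \tag{5}
$$

If all $\|u_j\|\le2$, this instance is admissible. Its smoothness is at most $4\varepsilon/K+3\varepsilon/r\le L$. Its initial gap is at most $2K\varepsilon=\Delta$. Its dissimilarity is at most $4\varepsilon^2\le B^2$, since the radial term is common to all clients.

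### 2. Hiding the radius

Take a large $r_1$, to be fixed below, and put $r_{k+1}=r_k^2$ and $J=10\cdot2^{nT}$.

**Lemma 1.** *For every $d$ and every algorithm, there is $r\in\{r_1,\dots,r_J\}$ such that, with probability at least $0.9$, no model has norm in $(r,r^2)$.*

*Proof.* Fix $\Xi$ and the seed, and order the $nT$ models by round and then by client. Outside the interval $(r,r^2)$, the radial gradient is either $0$ or $3\varepsilon x/\|x\|$. Neither expression involves $r$.

The first model with norm in this interval is therefore determined by a binary string of length less than $nT$, recording which expression applied at each earlier model. The map from strings to models does not depend on $r$. There are fewer than $2^{nT}$ strings, and the intervals $(r_k,r_{k+1})$ are disjoint. Thus at most $J/10$ radii produce such a model. Averaging over $\Xi$ and the seed proves the claim. ∎

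Put $A=2\sqrt{10nT}\,\varepsilon/L$. Let $\Omega$ be the event that

* (a) $\|\Xi^\top\Xi-I\|\le1/2$;
* (b) no model has norm in $(r,r^2)$;
* (c) $\|x_i^t-x_j^t\|\le A$ for all $i,j,t$.

We take $r_1$ large enough that $r^2-A\ge2r$. On $\Omega$, every round is either *inner*, with all norms at most $r$, or *outer*, with all norms at least $r^2$.

Define $\nu_i^t=3\varepsilon x_i^t/\|x_i^t\|$ if $\|x_i^t\|\ge r^2$, and $\nu_i^t=0$ otherwise. Let $\theta_i^t=-h'(\langle u_i,x_i^t\rangle)\in[0,1]$. On $\Omega$,

$$
g_i^t=-\varepsilon\theta_i^tu_i+\nu_i^t,\qquad\|\nu_i^t-\nu_j^t\|\le6\varepsilon A\,r^{-2}. \tag{6}
$$

### 3. Reduction to linear spans

A *pattern* $\pi=(a,b,\theta)$ is an array of weights satisfying (G1) and (G2), together with numbers $\theta_i^t\in[0,1]$. Patterns form a compact set $\Pi$ that does not depend on $d$ or $r$. Given a pattern, define vectors in $\mathbb R^N$ recursively by

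$$
Y_j^t=-\varepsilon\sum_{s\le t}a_{js}^t\theta_j^s(e_0+e_j)+\sum_{s<t}\sum_{l\in N[j]}b_{jls}^tY_l^s+De_{jt}, \tag{7}
$$

and put

$$
S_i(\pi)=\operatorname{span}\big(\{e_0+e_i\}\cup\{Y_l^t(\pi):l\in N[i],\ t\le T\}\big).
$$

Let $\gamma_{lt}^{js}(\pi)$ be the weight of $g_j^s$ in the unrolled message $y_l^t$. If $\pi$ is the pattern of the run, then on $\Omega$,

$$
y_l^t=\Xi Y_l^t(\pi)+\sum_j\sum_{s\le t}\gamma_{lt}^{js}(\pi)\,\nu_j^s. \tag{8}
$$

Both $Y$ and $\gamma$ are polynomial in $\pi$, and hence Lipschitz on $\Pi$.

**Lemma 2.** *Let $r$ exceed a threshold depending only on $n,T,\kappa,\varepsilon,L,D$. On $\Omega$, apart from an event whose probability tends to zero as $d\to\infty$ uniformly over algorithms, there is a pattern $\pi^\circ$ such that*
$$
\operatorname{dist}\big(\Xi^\top x_i^t,\ S_i(\pi^\circ)\big)\le2r^{-1/2}
$$
*for every client $i$ and every inner round $t$.*

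*Proof.* The constants $C_0,C_1$ below depend only on the listed parameters. Choose a finite $r^{-2}$-net inside $\Pi$. Fix the seed, a net point $\pi^\circ$, a client $i$ and a round $t_0$. Let $\Omega^\circ=\Omega\cap\{\|\pi-\pi^\circ\|\le r^{-2}\}$.

*Removing the radial terms.* For $l\in N[i]$, put

$$
z_l^t=y_l^t-\sum_j\sum_{s\le t}\gamma_{lt}^{js}(\pi^\circ)\,\nu_i^s .
$$

The subtracted term uses only models that client $i$ has already chosen. Its whole history can therefore be reconstructed, round by round, from $u_i$ and the $z_l^t$. Hence $x_i^{t_0}=\Phi(u_i,(z_l^t))$ for a fixed measurable map $\Phi$. By (6) and (8), on $\Omega^\circ$,

$$
\|z_l^t-\Xi Y_l^t(\pi^\circ)\|\le C_0r^{-2}. \tag{9}
$$

*Absorbing the error in the noise.* Build $\Xi'$ from $\Xi$ by replacing $\xi_{lt}$ with $\xi_{lt}+\zeta_{lt}$ for $l\in N[i]$. In increasing order of $t$, choose $\zeta_{lt}$ so that

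$$
\Xi'Y_l^t(\pi^\circ)=z_l^t .
$$

This is possible because $Y_l^t$ has coefficient $D$ on $e_{lt}$ and involves no other column of round $t$ or later. The term $D\xi_{lt}$ cancels from the equation. Thus $\zeta_{lt}$ depends only on $\xi_0,\dots,\xi_n$ and the noise before round $t$.

Induction using (9) gives $\|\zeta_{lt}\|\le C_1r^{-2}$ on $\Omega^\circ$. Now replace by zero every shift that exceeds this bound. The shifts still depend only on the past, and nothing changes on $\Omega^\circ$.

*The unshifted probability.* Let $\mathcal B$ be the set of $d\times N$ matrices $U$ for which

$$
x=\Phi\big(U(e_0+e_i),(UY_l^t(\pi^\circ))\big)
$$

satisfies $\|x\|\le r$ and $\operatorname{dist}(U^\top x,S_i(\pi^\circ))>r^{-1/2}$.

For $U=\Xi$, the vector $x$ depends only on the restriction of $\Xi$ to $S_i(\pi^\circ)$. Given that restriction, the coordinates of $\Xi^\top x$ in an orthonormal basis of the complement are $\mathcal N(0,\|x\|^2/d)$. A union bound over these coordinates gives

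$$
\Pr(\Xi\in\mathcal B)\le2N\exp\big(-d/(2Nr^3)\big).
$$

*Changing the measure.* Since the shifts are bounded and depend only on the past,

$$
\Lambda=\exp\Big(-d\sum_{l,t}\langle\zeta_{lt},\xi_{lt}\rangle-\frac d2\sum_{l,t}\|\zeta_{lt}\|^2\Big)
$$

is a probability density under which $\Xi'$ has the original law of $\Xi$. The same expression with $-\zeta$ in place of $\zeta$ also has mean one, so $\mathbb E\Lambda^{-1}\le\exp(dNC_1^2r^{-4})$. By Cauchy–Schwarz,

$$
\Pr(\Xi'\in\mathcal B)^2
\le\mathbb E\big[\Lambda\mathbf 1_{\{\Xi'\in\mathcal B\}}\big]\,\mathbb E\Lambda^{-1}
\le2N\exp\Big(-\frac d{2Nr^3}+\frac{dNC_1^2}{r^4}\Big).
$$

If $r>2N^2C_1^2$, this tends to zero as $d\to\infty$.

Suppose that $\Omega^\circ$ holds, $\Xi'\notin\mathcal B$, and $t_0$ is inner. Then $\Xi'^\top x_i^{t_0}$ is within $r^{-1/2}$ of $S_i(\pi^\circ)$. Moreover,

$$
\|(\Xi'-\Xi)^\top x_i^{t_0}\|\le\sqrt N\,C_1/r\le r^{-1/2}.
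$$

A union bound over $\pi^\circ,i,t_0$ finishes the proof, since their number does not depend on $d$. ∎

### 4. The resistance inequality

**Lemma 3.** *Let $\pi\in\Pi$ and $v_i\in S_i(\pi)$ for each $i$. Put $\alpha=\sum_{j=1}^n|\langle\bar v,e_j\rangle|$. Then*
$$
\frac1n\sum_i\|v_i-\bar v\|^2\ge\frac{\Gamma\alpha^2}{8M}.
$$

*Proof.* Assume $\alpha>0$, and choose signs $\varsigma_j\in\{\pm1\}$ with $\alpha=\sum_j\varsigma_j\langle\bar v,e_j\rangle$. Define scalars by

$$
m_j^t=-\varepsilon\sum_sa_{js}^t\theta_j^s\varsigma_j+\sum_{l,s}b_{jls}^tm_l^s .
$$

By (G2), $|m_j^t|\le\kappa\varepsilon$. For $\phi\in\mathbb R^n$, define the test vector

$$
\lambda(\phi)=\sum_j\varsigma_j\phi_je_j+\frac1D\sum_{j,t}\Big(\sum_{l,s}b_{jls}^tm_l^s(\phi_j-\phi_l)\Big)e_{jt}.
$$

Induction in (7) gives $\langle\lambda(\phi),Y_j^t\rangle=m_j^t\phi_j$. Also $\langle\lambda(\phi),e_0+e_i\rangle=\varsigma_i\phi_i$. Consequently there are vectors $q_i$, supported on $N[i]$, such that

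$$
\langle\lambda(\phi),v_i\rangle=\langle q_i,\phi\rangle\quad\text{for all }\phi .
$$

For neighbors $j,l$, set

$$
\omega_{jl}=\frac1{2n}+\frac1{2\kappa T}\sum_{t,s}|b_{jls}^t| .
$$

This is a weighting by (G1). Let $\phi$ have zero sum. Cauchy–Schwarz along a path from its minimum to its maximum gives $\|\phi\|_\infty^2\le n^2Q_\omega(\phi)$. Cauchy–Schwarz and (G1) then give

$$
\|\lambda(\phi)\|^2
\le\|\phi\|^2+\frac{\kappa^3\varepsilon^2}{D^2}\sum_{j,t,l,s}|b_{jls}^t|(\phi_j-\phi_l)^2
\le(n^3+2M)Q_\omega(\phi)\le3M\,Q_\omega(\phi).
$$

Put $\alpha_i=\langle q_i,\mathbf 1\rangle$. Since $\lambda(\mathbf 1)=\sum_j\varsigma_je_j$, the $\alpha_i$ have average $\alpha$ and satisfy $|\alpha_i-\alpha|\le\sqrt n\,\|v_i-\bar v\|$. The vectors

$$
P_i=\frac{q_i-(\alpha_i-\alpha)e_i}{\alpha}\in\mathbb R^n
$$

are feasible in Definition 2. For zero-sum $\phi$,

$$
\begin{aligned}
|\langle\alpha P_i-\bar q,\phi\rangle|
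&=|\langle\lambda(\phi),v_i-\bar v\rangle-(\alpha_i-\alpha)\phi_i|\\
&\le\big(\sqrt{3M}+n^{3/2}\big)\|v_i-\bar v\|\sqrt{Q_\omega(\phi)} .
\end{aligned}
$$

The vector $\alpha P_i-\bar q$ has zero sum, so such $\phi$ suffice in (3). Using $n^3\le M$, we get

$$
R_\omega(P_i-\bar q/\alpha)\le8M\|v_i-\bar v\|^2/\alpha^2 .
$$

Average over $i$. Because $R_\omega$ is a positive quadratic form, replacing the center $\bar q/\alpha$ by the mean $\bar P$ cannot increase the left side. The resulting average is at least $\Gamma$. ∎

### 5. Completing the proof

Choose $r_1$ to meet all the preceding requirements and to satisfy

$$
2r_1^{-1/2}\le\min\Big\{\frac K4,\ K\sqrt{\frac\Gamma{512M}}\Big\}. \tag{10}
$$

Then choose $d$ so large that (a) fails with probability at most $0.1$, and the exceptional event of Lemma 2 has probability at most $0.1$ for each of $r_1,\dots,r_J$. The first requirement can be met by the law of large numbers. None of these choices depends on the algorithm.

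Given an algorithm, take $r$ from Lemma 1. We may assume $\mathcal E_T\le\varepsilon^2$ on every instance (5) with all $\|u_j\|\le2$, since otherwise we are done. Event (a) implies these norm bounds. Markov's inequality, applied to $\sum_{i,t}\|x_i^t-\bar x^t\|^2$, shows that (a) holds and (c) fails with probability at most $0.1$.

Thus, with probability at least $1/2$, both $\Omega$ and the conclusion of Lemma 2 hold. On this event, each round falls into one of three cases.

*Case 1: the round is outer.* Then $\|\bar x^t\|\ge r^2-A\ge2r$, so $\|\nabla f(\bar x^t)\|\ge3\varepsilon-2\varepsilon=\varepsilon$.

*Case 2: the round is inner and $\langle u_j,\bar x^t\rangle\le K$ for all $j$.* Then $\nabla f(\bar x^t)=-\varepsilon\bar u$. By (a), its squared norm is at least $\varepsilon^2/2$.

*Case 3: the round is inner and $\langle u_j,\bar x^t\rangle>K$ for some $j$.* Choose $v_i\in S_i(\pi^\circ)$ within $2r^{-1/2}$ of $\Xi^\top x_i^t$. By (10), $\langle\bar v,e_0+e_j\rangle\ge K/2$.

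In every generator of every $S_i$, coordinate $0$ equals the sum of coordinates $1,\dots,n$. The same is true of $\bar v$, so the quantity $\alpha$ in Lemma 3 is at least $K/4$. Lemma 3 and (10) yield

$$
\Big(\frac1n\sum_i\|\Xi^\top(x_i^t-\bar x^t)\|^2\Big)^{1/2}
\ge K\sqrt{\frac\Gamma{128M}}-2r^{-1/2}\ge K\sqrt{\frac\Gamma{512M}} .
$$

Since $\|\Xi\|^2\le2$,

$$
L^2\,\mathrm{CE}_t\ge\frac{\Gamma L^2K^2}{1024M}
=\frac{\Gamma L^2\Delta^2D^2}{4096\,\kappa^4\varepsilon^4T}=2^{-12}\varepsilon^2 .
$$

Hence, with probability at least $1/2$, the instance is admissible and every round contributes at least $2^{-12}\varepsilon^2$. The channel noise and the seed are independent of $u_1,\dots,u_n$. Some fixed admissible choice of these vectors therefore has $\mathcal E_T\ge2^{-13}\varepsilon^2$. ∎

## Appendix B. Proofs for the Upper Bounds

### 1. A common descent estimate

Each algorithm below uses iterations of a fixed length $\ell\le T$, during which the models are constant. There are $H=\lceil T/\ell\rceil$ iterations, the last possibly unfinished, and we index models by iteration.

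In each algorithm, the average model moves by $-\eta$ times an unbiased estimate of $\frac1n\sum_i\nabla f_i(x_i)$. This estimate has variance at most $V=\sigma^2+C_GD^2$, where $C_G$ depends only on the graph. Smoothness gives $\|\frac1n\sum_i\nabla f_i(x_i)-\nabla f(\bar x)\|^2\le L^2\,\mathrm{CE}$. For $\eta\le1/L$, the descent lemma therefore yields

$$
\mathbb Ef(\bar x^{k+1})\le\mathbb Ef(\bar x^k)-\frac\eta2\mathbb E\|\nabla f(\bar x^k)\|^2+\frac{\eta L^2}2\mathbb E\,\mathrm{CE}_k+\frac{L\eta^2V}2 .
$$

Summing, and using $\ell/T\le2/H$, gives

$$
\mathcal E_T\le2\Big(\frac{2\Delta}{\eta H}+2L^2\max_{k<H}\mathbb E\,\mathrm{CE}_k+L\eta V\Big). \tag{11}
$$

### 2. The upper bound in Theorem 1

Every message in Section II-C satisfies (G1). Each $Z_j$ equals $\kappa\bar g$ plus channel noise, so the messages in Step 3 put zero weight on all gradients. Thus (G2) also holds.

The repetitions in Step 3 take client $j$ at most $\sum_l4\omega_{jl}\tau\le4\tau$ rounds. All other transmissions take at most $2n+n^3\le\tau$ rounds. Pad each iteration to length $\ell=5\tau$.

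For a pair $(j,l)$, the doubling stages $k=0,\dots,p$ add noise that, after division by $2^p$, has variance at most

$$
\sum_{k=0}^p4^{-k}\,2^{k-p}D^2\le2^{1-p}D^2 .
$$

Consequently $M^i_{jl}=Z_j-Z_l+E_{jl}+F^i_{jl}$, where $E_{jl}$ comes from these stages, $F^i_{jl}$ comes from relaying, and

$$
\mathbb E\|E_{jl}\|^2\le\frac{8D^2}{\kappa^2\omega_{jl}\tau},\qquad
\mathbb E\|F^i_{jl}\|^2\le\frac{4nD^2}{\kappa^2\omega_{jl}^2\tau^2}\le\frac{D^2}{2\kappa^2\omega_{jl}\tau}.
$$

For fixed $i$, all these errors are independent and have mean zero. The flow constraint in (3) gives

$$
\hat g_i=\frac1\kappa\sum_l\bar P_lZ_l-\frac1\kappa\sum_{j,l}I^i_{jl}(E_{jl}+F^i_{jl}).
$$

The first term is the same for every client. By (3) and the choice of $\omega,P$,

$$
\frac1n\sum_i\mathbb E\Big\|\hat g_i-\frac1n\sum_j\hat g_j\Big\|^2\le\frac{17\,\Gamma D^2}{\kappa^4\tau}.
$$

Each $\hat g_i-\bar g$ is a fixed linear combination of the current iteration's channel noise. So (11) applies, and $x_i-\bar x$ is a sum of independent zero-mean increments. Choose $\eta=\Delta/(H\varepsilon_T^2)$. Since $H\tau\ge T/5$,

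$$
L^2\,\mathbb E\,\mathrm{CE}_k\le\frac{17L^2\eta^2H\,\Gamma D^2}{\kappa^4\tau}\le85\,\varepsilon_T^2 .
$$

Also $\eta=O(T^{-2/3})$. For large $T$, we thus have $\eta\le1/L$ and $L\eta V\le\varepsilon_T^2$. Now (11) gives $\mathcal E_T\le346\,\varepsilon_T^2$.

For gain one, run Steps 1 and 2 with $\kappa=1$ and use $\hat g_i=Z_i$. Then $\mathbb E\,\mathrm{CE}_k\le nD^2\eta^2H$. Taking $\eta=H^{-2/3}/L$ in (11) gives $O(T^{-1/3})$. ∎

### 3. Proof of Proposition 1

If $G$ has a hub, make it the root and run Step 1. Every client updates with the root's noisy message, so the models remain identical. Inequality (11) with $\eta=H^{-1/2}/L$ gives $O(T^{-1/2})$.

On a general graph, fix a symmetric doubly stochastic mixing matrix $W$ with norm at most $1-\rho<1$ on zero-sum vectors. Run Steps 1 and 2 with $\kappa=1$, exchange models once, and set

$$
x_i\leftarrow x_i-\eta Z_i+\beta\Big(\sum_jw_{ij}(x_j+\delta_j)-(x_i+\delta_i)\Big).
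$$

This combines the damping of [3] with the average-preserving form of [5]. The last term sums to zero over $i$, so (11) still applies. For $0<\beta\le1$,

$$
\mathbb E\,\mathrm{CE}_{k+1}\le(1-\beta\rho)\,\mathbb E\,\mathrm{CE}_k+(n\eta^2+4\beta^2)D^2 .
$$

With $\beta=L\eta=H^{-1/2}$, this gives $\mathbb E\,\mathrm{CE}_k=O(H^{-1/2})$. Substitution in (11) completes the proof. ∎

## Appendix C. Proof for the Graph Estimates

If $o$ is a hub, taking $P_i=e_o$ for all $i$ gives $\Gamma=0$.

Otherwise, fix any feasible $\omega,P$. Some $j$ has $\bar P_j\ge1/n$, and some $i$ has $j\notin N[i]$. Since $Q_\omega(e_j)\le n$, testing (3) with $e_j$ gives $R_\omega(P_i-\bar P)\ge n^{-3}$. Hence $\Gamma\ge n^{-4}$.

For the remaining estimates, use the identity

$$
\frac1n\sum_iR_\omega(P_i-\bar P)=\frac1{2n^2}\sum_{i,j}R_\omega(P_i-P_j). \tag{12}
$$

Taking $P_i=e_i$ and $\omega_{jl}=1/k$ gives every edge total conductance $2/k$. Thus $\Gamma\le k\bar R/4$.

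Conversely, suppose $i,j$ have effective resistance $R>2$ with unit resistors. Let $\phi$ be the voltage of the unit current from $i$ to $j$, with $\phi_i=R$ and $\phi_j=0$. Its energy is $R$. No edge carries more than unit current, so $\phi$ changes by at most one across each edge.

Clip $\phi$ to $[1,R-1]$. The result equals $R-1$ on $N[i]$ and $1$ on $N[j]$. It also has $Q_\omega\le2R$ for every weighting. Therefore

$$
R_\omega(P_i-P_j)\ge\frac{(R-2)^2}{2R}\ge\frac R2-2 .
$$

The bound $R_\omega(P_i-P_j)\ge R/2-2$ is trivial when $R\le2$. Substituting into (12) gives $\Gamma\ge\bar R/4-1$, which proves Proposition 2. ∎
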